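\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}_\alpha(P_0)}
\newcommand{\pf}{\medskip\noindent\textbf{Proof.} }
\newcommand{\fin}{\quad$\Box$\medskip}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Theorem}[Proposition]{Theorem}
\newtheorem{Corollary}[Proposition]{Corollary}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}{Example}[section]

\begin{document}
\title{\sc Trimmed Kolmogorov distances in several dimensions, with sharp limits for scan statistics in robust testing.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The contamination neighbourhood of a model $P_0$ consists of the probabilities $P$ such that $P(A)\geq(1-\alpha)P_0(A)$ for every set $A$. On the real line, the Kolmogorov distance from $P_0$ to the $\alpha$-trimmings of $P$ is a weighted maximum of the violations of these inequalities over intervals, so trimming a sample and scanning it give the same test of fit. We show that in dimension $d\geq3$ the two approaches are far apart. The trimmed test, a linear program of polynomial size in the number $n$ of observations, detects all alternatives at trimmed distance of order $n^{-1/2}$. The best separation attainable by comparing the frequencies of $N$ sets with critical values, when both the sets and the critical values can be designed freely, is of exact order
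$$\max\big\{n^{-1/2},\ n^{-1/d}(\log N)^{-(d-1)/d}\big\}.$$
This holds for every $N$ above a fixed power of $n$ and every model with a density bounded below on some cube. Thus a scan needs $\exp(cn^{(d-2)/(2d-2)})$ inequalities to do the work of trimming. The lower bound also covers all Vapnik--Chervonenkis classes and multiscale kernel statistics.
\end{abstract}

\noindent{\it A.M.S. classification:} {\sc Primary:} 62G10. {\sc Secondary:} 62G35, 62C20, 41A29.

\section{Introduction.}

A model can describe most of a population well and still be rejected by any consistent test once the sample is large. Hodges and Lehmann \cite{HL} proposed to deal with this by enlarging the null hypothesis. An enlargement with a direct interpretation is Huber's contamination neighbourhood \cite{Huber},
$$\V=\{(1-\alpha)P_0+\alpha Q:\ Q\in\mathcal P\},$$
which allows a fraction $\alpha\in(0,1)$ of the population to be arbitrary, and which underlies the index of fit of Rudas, Clogg and Lindsay \cite{RCL}. Here $\mathcal P$ will be the set of Borel probabilities on $\R^d$. By Barron's results \cite{Barron}, uniformly consistent tests for continuous models require that the alternatives be separated in a metric weaker than total variation. We use the Kolmogorov distance $d_K$, the uniform distance between distribution functions.

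The hypothesis $P\in\V$ can be read in two ways, and each suggests a method. First, it is the system of inequalities
\begin{equation}\label{ineq}
P(A)\geq(1-\alpha)P_0(A)\quad\mbox{for all Borel sets }A.
\end{equation}
One may therefore \emph{scan} a class of sets, and reject if some set contains too few observations. Lower confidence bounds for a contamination level are built in this way from half-lines in \cite{GW,MR}, and from Vapnik--Chervonenkis (VC) classes in \cite{BLS}. Multiscale tests \cite{DS} and supremum tests for moment inequalities \cite{AS,Armstrong} follow the same principle, and much of that literature concerns the best choice of the class and of the weight given to each member.

Second, $P\in\V$ if and only if $P_0$ belongs to the set of \emph{trimmings}
$$R_\alpha(P)=\{Q\in\mathcal P:\ Q\leq LP\},\qquad L:=1/(1-\alpha),$$
see \cite{ABCM}. Del Barrio, Inouzhe and Matr\'an \cite{BIM1,BIM2} accordingly measured lack of fit by
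$$D(P):=d_K(P_0,R_\alpha(P))=\inf_{Q\in R_\alpha(P)}d_K(P_0,Q).$$
For $d=1$ they showed that a test based on $D(P_n)$, where $P_n$ is the empirical measure, detects alternatives with $D(P)$ of order $n^{-1/2}$. They also solved the variational problem. In terms of probabilities, Lemma 2.4 and Theorem 3.3 in \cite{BIM1} say that, under mild regularity conditions,
\begin{equation}\label{line}
D(P)=\max\Big\{\sup_{A\ \rm half\mbox{-}line}(P_0-LP)(A),\ \frac12\sup_{A\ \rm interval}(P_0-LP)(A)\Big\},
\end{equation}
and likewise for $P_n$. On the line, then, the trimmed test is a scan over intervals.

This leaves open whether trimming is a different statistical method or a convenient way of writing a scan. We answer the question for $d\geq3$. The trimmed test keeps the optimal separation $n^{-1/2}$ in every dimension. For scans we determine the best possible separation as a function of the entropy $H$ of the class, which is $\log N$ for $N$ sets and at most of order $v\log n$ for a class of VC dimension $v$. Our main result, Theorem \ref{main}, says that it is of order
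\begin{equation}\label{rate}
\varepsilon(n,H):=\max\big\{n^{-1/2},\ (nH^{d-1})^{-1/d}\big\},
\end{equation}
with no logarithmic gap. In particular, a scan over boxes, balls, half-spaces or any other fixed VC class, however its critical values are fixed, misses alternatives at distance $n^{-1/d}(\log n)^{-(d-1)/d}$. Already in $\R^3$, a scan needs $\exp(cn^{1/4})$ sets to match the trimmed test.

It is well known that maxima can lose against averages when a signal is diffuse (see, for instance, \cite{ABDL}), and that they are preferable when the violation is localized \cite{Armstrong}. The present situation is different, because the distance is itself a supremum and the sets may be as large and irregular as we wish. For $\alpha=0$ the multivariate Kolmogorov--Smirnov test (see \cite{JNP} for a recent account) is a scan over orthants and their complements, and has the optimal rate in every dimension. The loss in (\ref{rate}) is caused by allowing for contamination, however small the fixed level $\alpha$ is. The closest multivariate work on trimming is that of Inouzhe \cite{Inouzhe}, who obtains $n^{-1/2}$ bounds for trimmed kernel discrepancies using the formula of Rockafellar and Uryasev \cite{RU}. Our bound for $D(P_n)$ is a Kolmogorov counterpart, based on the same formula. The main contribution here is (\ref{rate}), for which we know of no precedent.

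The difficulty in the lower bound is that the critical values are arbitrary. They may exploit any dependence between the counts, so we cannot suppose that they come from a union bound. We handle this by comparing pivotal probabilities, an idea borrowed from the study of enhancements in percolation \cite{AG}. The upper bound is a one-sided and localized form of chaining with brackets \cite{Ossiander}. It runs along a $k$-d tree \cite{Bentley}, and uses the observation of Overmars and Yap \cite{OY} that most boxes crossing a small cell do so in one direction only.

Section \ref{trim} studies the functional $D$ on $\R^d$ and states the main theorem. Section \ref{lower} constructs the alternatives that escape scanning, and Section \ref{upper} constructs an optimal scan.

\section{Trimmings and scans in the multivariate $L_\infty$ setting}\label{trim}

We write $\mu f=\int f\,d\mu$ and $f_+=f\vee0$. The letters $c,C$ denote positive constants, which may change from line to line and, unless otherwise stated, depend only on $d$, $\alpha$, $P_0$ and the error probability $\gamma$ introduced below.

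An \emph{orthant} will be a product of $d$ sets, each of the form $(-\infty,x]$, $(-\infty,x)$ or $\R$. Put
$$\mathcal F_d=\Big\{\sum_{l=1}^k\beta_lI_{O_l}:\ k\geq1,\ O_l\mbox{ orthants},\ \sum_l|\beta_l|\leq1\Big\},\qquad
\mathcal G=\{f-y:\ f\in\mathcal F_d,\ |y|\leq1\}.$$
Then $d_K(P,Q)=\sup_{f\in\mathcal F_d}(P-Q)f$. Since $\R^d$ is an orthant, $\mathcal G\subset2\mathcal F_d$. Every member of these classes is a pointwise limit of members with rational parameters, so the suprema below are measurable. Our substitute for (\ref{line}) is the following.

\begin{Lemma}\label{dual}
For all $P_0,P\in\mathcal P$,
$$D(P)=\sup_{g\in\mathcal G}\,(P_0g-LPg_+)\leq2\sup_{f\in\mathcal F_d}(P_0-LP)f_+.$$
\end{Lemma}

\pf The densities of the trimmings of $P$ form the convex, weakly compact set $\{w\in L_2(P):0\leq w\leq L,\ Pw=1\}$. The function $(w,f)\mapsto P_0f-P(wf)$ is affine in each argument and weakly continuous in $w$. By the minimax theorem \cite{Fan},
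$$D(P)=\sup_{f\in\mathcal F_d}\big(P_0f-\max_wP(wf)\big).$$
For every $y$ we have $P(wf)=y+P(w(f-y))\leq y+LP(f-y)_+$. Equality holds when $y\in[-1,1]$ is an $\alpha$-quantile of $f$ under $P$ and $w$ equals $L$ on $\{f>y\}$, zero on $\{f<y\}$ and a suitable constant on $\{f=y\}$. This proves the identity. The inequality follows from $g\leq g_+$ and $\mathcal G\subset2\mathcal F_d$. \fin

From now on $X_1,\dots,X_n$ are independent with law $P$, and $\gamma\in(0,1/2)$ is fixed.

\begin{Proposition}\label{rootn}
Let $P\in\mathcal P$ be arbitrary.
\begin{itemize}
\item[(a)] There is a universal constant $C_0$ such that, with probability at least $1-\gamma$ and simultaneously for all $P_0\in\mathcal P$,
$$|D(P_n)-D(P)|\leq\delta_n:=C_0L\sqrt{(d+\log(1/\gamma))/n}.$$
\item[(b)] Let $\ell(g)=D(P)-(P_0g-LPg_+)$ and let $\mathbb G_P$ be a $P$-Brownian bridge. Then
$$\sqrt n\,(D(P_n)-D(P))\to L\,\lim_{u\downarrow0}\ \sup_{g\in\mathcal G:\,\ell(g)\leq u}\mathbb G_P(g_+)\quad\mbox{in distribution.}$$
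\end{itemize}
\end{Proposition}

\pf By Lemma \ref{dual}, $|D(P_n)-D(P)|\leq LZ_n$, where $Z_n=\sup_{g\in\mathcal G}|(P_n-P)g_+|$ does not involve $P_0$. Let $\sigma_j$ be independent random signs. Symmetrization and the contraction inequality (Theorem 4.12 in \cite{LT}) give
$$\E Z_n\leq4\,\E\sup_{g\in\mathcal G}\Big|\frac1n\sum_j\sigma_jg(X_j)\Big|\leq8\,\E\sup_{O}\Big|\frac1n\sum_j\sigma_jI_O(X_j)\Big|.$$
Orthants have VC dimension $d$, so this is at most a universal multiple of $\sqrt{d/n}$. Each $g_+$ has oscillation at most one, and the bounded differences inequality yields (a).

Symmetric convex hulls and Lipschitz images of uniformly bounded Donsker classes are Donsker (Theorems 2.10.3 and 2.10.6 in \cite{VW}). Hence $z_n(g)=L\sqrt n(P-P_n)g_+$ converges weakly in $\ell^\infty(\mathcal G)$ to $L\mathbb G_P(g_+)$. The left-hand side in (b) is $\Psi_n(z_n)$, with $\Psi_n(z)=\sup_g(z(g)-\sqrt n\,\ell(g))$. Since $\inf\ell=0$, for every $u>0$ we have
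$$\sup_{\ell\leq u}z-\sqrt n\,u\leq\Psi_n(z)\leq\Big(\sup_{\ell\leq u}z\Big)\vee\big(\|z\|_\infty-\sqrt n\,u\big).$$
Letting $u\downarrow0$ first in the lower bound, and last in the upper bound, shows that $\Psi_n(z)\to\lim_{u\downarrow0}\sup_{\ell\leq u}z$. This is the directional derivative of the supremum found in \cite{CCR}. The maps $\Psi_n$ are $1$-Lipschitz, so the extended continuous mapping theorem gives (b). \fin

On the line, a bound like (a) follows from the Lipschitz continuity of $D$ with respect to $d_K$ (Proposition 2.1 in \cite{BIM1}). That argument is not available when $d\geq2$.

\begin{Example}[Rounded coordinates.]\label{rounded}{\rm
Let $P_0$ be uniform on $(0,1]^d$. For $E\subset\{1,\dots,d\}$ let $U_E$ be the law obtained from $P_0$ by rounding the coordinates in $E$ up to multiples of $1/m$. With $t=(1-\alpha)\wedge2^{-d}\alpha$, consider the probabilities
$$P'=(1-\alpha)P_0+\frac{\alpha}{2^d-1}\sum_{E\neq\emptyset}U_E,\qquad P=P'-t\sum_E(-1)^{|E|}U_E.$$
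The distribution function of the alternating sum is a product of $d$ factors in $[0,1/m]$, so $d_K(P,P')\leq tm^{-d}$. Clearly $D(P')=0$. Now let $s(x)$ count the coordinates of $x$ in $\{1/m,\dots,1\}$. Then $s\in2dm\,\mathcal F_d$ and $P_0s=0$, while $Qs\geq1-LP(s=0)=Lt$ for every $Q\in R_\alpha(P)$. Hence $D(P)\geq t/(2dm)$, and $D$ is not H\"older continuous with any exponent larger than $1/d$.\hfill$\Box$}
\end{Example}

A test $T$ has \emph{level} $\gamma$ if it rejects with probability at most $\gamma$ under every $P\in\V$. Its \emph{separation} is
$$\rho(T)=\sup\{D(P):\ T\mbox{ rejects with probability less than }1-\gamma\mbox{ under }P\}.$$
By Proposition \ref{rootn}, the trimmed test, which rejects when $D(P_n)>\delta_n$, has level $\gamma$ and separation at most $2\delta_n$. The coordinates of the sample cut $\R^d$ into at most $(n+1)^d$ boxes, on each of which the distribution function of every trimming of $P_n$ is constant. Thus $D(P_n)$ is the value of a linear program with $n+1$ variables and $O(n^d)$ constraints.

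A \emph{scan test} is given by a countable family $\Phi$ of Borel functions $\phi:\R^d\to[0,\infty)$ and real numbers $c_\phi$. It rejects when
\begin{equation}\label{scan}
\sum_{j=1}^n\phi(X_j)<c_\phi\quad\mbox{for some }\phi\in\Phi.
\end{equation}
We require one of the following two conditions.
\begin{itemize}
\item[(S1)] Every $\phi\in\Phi$ is the indicator of a set.
\item[(S2)] Every $\phi\in\Phi$ tends to zero at infinity.
\end{itemize}
The family and the critical values may depend in any way on $n,\alpha,\gamma$ and $P_0$, but not on the data. Under (S1), upper limits on counts are included by taking complements.

Let $\mathcal A$ be the class of nonempty level sets $\{\phi>y\}$, with $\phi\in\Phi$ and $y\geq0$ rational. We say that the test has \emph{entropy at most $H$} if, for every $\mu\in\mathcal P$, the class $\mathcal A$ is covered by at most $e^H$ balls of radius $n^{-3}$ for the pseudometric $\mu(A\triangle A')$. We can take $H=\log N$ for $N$ sets, and $H=\log N+3\log n+1$ for $N$ functions. If $\mathcal A$ has VC dimension $v\geq1$, we can take a universal multiple of $v\log n$ (Theorem 2.6.4 in \cite{VW}). This last case includes translates and dilates of a radially decreasing kernel.

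\begin{Theorem}\label{main}
Let $d\geq3$, and assume that $P_0$ has a density which is bounded away from zero on some cube. There are positive constants $c,C,n_0$, and a constant $C_d$ depending only on $d$, such that the following hold for $n\geq n_0$ and $H\geq C_d\log n$, with $\varepsilon(n,H)$ as in (\ref{rate}).
\begin{itemize}
\item[(a)] Every scan test $T$ of level $\gamma$ and entropy at most $H$ satisfies $\rho(T)\geq c\,\varepsilon(n,H)$.
\item[(b)] There is a scan test $T$ of level $\gamma$, based on at most $e^H$ sets, with $\rho(T)\leq C\varepsilon(n,H)$.
\end{itemize}
\end{Theorem}

The two parts are proved in Sections \ref{lower} and \ref{upper}. We do not treat $d=2$, where the second term in (\ref{rate}) never dominates. Comparing the two terms for $d\geq3$ gives the size of a scan that can replace trimming.

\begin{Corollary}
Under the assumptions of Theorem \ref{main}, if scan tests of level $\gamma$ based on $N_n$ sets have separation $O(n^{-1/2})$, then $\liminf_n n^{-(d-2)/(2d-2)}\log N_n>0$. This separation can be attained with $\log N_n\leq n^{(d-2)/(2d-2)}$.
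\end{Corollary}

\section{Lower bounds for scans with arbitrary critical values}\label{lower}

We work under the assumptions of Theorem \ref{main}. After a translation and a dilation, we may suppose that $P_0\geq\kappa U$, where $U$ is uniform on $(0,1]^d$ and $0<\kappa\leq1$. Fix
$$t=\min\Big\{\frac{\kappa(1-\alpha)}2,\ \frac{\alpha}{192\,d}\Big\}.$$
Given an integer $M$, a \emph{strip} is one of the $dM$ sets $\{x\in\R^d:(k-1)/M<x_i\leq k/M\}$, with $1\leq i\leq d$ and $1\leq k\leq M$. We write $U_S=U(\cdot\,|S)$. Given $m\geq1$, we take $M$ so large that every strip has probability at most $t/(8m)$ under both $P_0$ and $U$. Our alternatives are the absolutely continuous probabilities
\begin{equation}\label{alt}
P=\big((1-\alpha)P_0-tU\big)+(\alpha+t)W,\qquad W=\frac1{2m}\sum_{l=1}^{2m}U_{S_l},
\end{equation}
where $S_1,\dots,S_{2m}$ are strips, not necessarily distinct.

\begin{Lemma}\label{far}
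For every choice of the strips, $D(P)\geq t/(8m)$ and $d_K(P,\V)\geq t/(16m^2)$.
\end{Lemma}

\pf Let $s(x)$ be the number of distinct strips among the $S_l$ that contain $x$. Then $s\in4m\,\mathcal F_d$, and both $P_0s$ and $Us$ are at most $t/4$. The first summand of $P$ is a positive measure of mass $1-\alpha-t$, and $W(s=0)=0$. Therefore every $Q\in R_\alpha(P)$ satisfies $Qs\geq1-L(1-\alpha-t)\geq t$. It follows that $4m\,d_K(Q,P_0)\geq t/2$.

Next put $q=(s-1)(s-2)/2=1-s+\binom s2$. This function is nonnegative. The intersection of two strips is a signed sum of at most four orthants, so $q-1\in8m^2\mathcal F_d$. We have $Uq\geq U(s=0)\geq3/4$. Under $U_{S_l}$ we have $q=\binom{s'}2$, where $s'$ counts only strips in directions other than that of $S_l$. Hence $Wq\leq U\binom s2\leq(Us)^2/2\leq t/4$. For $P'\in\V$ we conclude that
$$8m^2d_K(P',P)\geq P'q-Pq\geq tUq-(\alpha+t)Wq\geq t/2.\quad\Box$$

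A set can be hidden from most strips in one direction, but only a very small set can be hidden in all directions. The next lemma quantifies this. By a \emph{random strip} we mean one chosen uniformly among the $dM$ strips.

\begin{Lemma}\label{geom}
Let $S$ be a random strip and $A$ a Borel set with $u=U(A)>0$. If $0<r\leq u^{1/d-1}$, then
$$\E\big[rU_S(A)\wedge1\big]\geq\frac{ru}{2d}.$$
\end{Lemma}

\pf Put $y=d\,\E[rU_S(A)\wedge1]=M^{-1}\sum_S(rU_S(A)\wedge1)$, and call a strip heavy if $rU_S(A)>1$. The heavy strips in each direction have total width at most $y$. So the points of the cube whose $d$ strips are all heavy form a set of measure at most $y^d$. The part of $A$ in the other strips has measure at most $y/r$. Thus $u\leq y^d+y/r$. If $y<ru/2$, then also $y<u^{1/d}/2$, and we reach the contradiction $u<2^{-d}u+u/2$. \fin

We identify finite collections of points with their counting measures. An \emph{$r$-cluster} is obtained by choosing a random strip $S$ and then $r$ independent points from $U_S$. We now show that clusters are as effective as independent points in satisfying inequalities with small supports. No restriction is placed on the entropy of the family or on the critical values.

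\begin{Lemma}\label{replace}
Let $\Gamma$ be a countable family of nonnegative Borel functions with $U(\varphi>0)\leq a$ for all $\varphi\in\Gamma$, and let $c_\varphi\in\R$. Say that a finite collection $\xi$ fails if $\xi\varphi<c_\varphi$ for some $\varphi\in\Gamma$, and passes otherwise. Let $\zeta$ consist of $k$ independent points from $U$, and let $\chi$ be the sum of $m$ independent $r$-clusters. If $4d\leq r\leq a^{1/d-1}$ and $8dk\leq mr$, then
$$\Prob(\chi\mbox{ fails})\leq\Prob(\zeta\mbox{ fails})+2/m.$$
\end{Lemma}

\pf Let $Y$ have law $U$, and let $\chi'$ be an $r$-cluster with probability $4d/r$ and empty otherwise. We claim that, for every fixed $\xi$,
\begin{equation}\label{onestep}
\Prob(\xi+\delta_Y\mbox{ passes})\leq\Prob(\xi+\chi'\mbox{ passes}).
\end{equation}
Adding points preserves passing, so we may assume that $\xi\varphi<c_\varphi$ for some $\varphi$. The Borel set of pivotal locations, $A=\{x:\xi+\delta_x\mbox{ passes}\}$, is then contained in $\{\varphi>0\}$. Hence $U(A)\leq a$. The left-hand side of (\ref{onestep}) is $U(A)$, which we may suppose positive. The collection $\xi+\chi'$ passes whenever $\chi'$ has a point in $A$. Since $1-(1-p)^r\geq(rp\wedge1)/2$, Lemma \ref{geom} shows that this has probability at least
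$$\frac{4d}r\cdot\frac12\cdot\frac{rU(A)}{2d}=U(A),$$
as claimed.

Using (\ref{onestep}) conditionally on the other summands, replace the points of $\zeta$ one at a time by independent copies of $\chi'$. The probability of passing does not decrease. We end with a binomial number of independent clusters, with mean $4dk/r\leq m/2$. By Chebyshev's inequality this number exceeds $m$ with probability at most $2/m$. When it does not, adding clusters up to a total of $m$ preserves passing. \fin

For larger sets we use Pollard's ratio inequality (see Theorems 2 and 3 in \cite{Haussler}). Let $\mathcal K$ be a countable class of measurable $[0,1]$-valued functions, and let $\mathcal N(u)$ bound its $L_1$ covering number at radius $u$ under every probability. If $\mu_k$ is the empirical measure of $k$ independent draws from $\mu$, then for $0<\theta<1$ and $\nu>0$
\begin{equation}\label{pollard}
\Prob\big(|\mu_kg-\mu g|>\theta(\nu+\mu_kg+\mu g)\mbox{ for some }g\in\mathcal K\big)\leq4\,\mathcal N(\theta\nu/8)\,e^{-\theta^2\nu k/16}.
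\end{equation}
Suppose that $k\leq n$, $H\geq1$ and $\mathcal N(n^{-2})\leq e^{2H}$. Taking $\theta=1/3$ and $\nu=432H/k$, we see that with probability at least $1-4e^{-H}$
\begin{equation}\label{ratio}
\tfrac14\,\mu g\leq\mu_kg\leq3\,\mu g\quad\mbox{for all }g\in\mathcal K\mbox{ with }\mu g\geq432H/k.
\end{equation}

\begin{Theorem}\label{blind}
Let $\eta\in(0,1)$. For $n$ large enough and $\log n\leq H\leq\sqrt n$, every scan test of level $\gamma$ and entropy at most $H$ has power at most $\gamma+2\eta$ against some absolutely continuous $P$ with
$$D(P)\geq c\,(nH^{d-1})^{-1/d}\quad\mbox{and}\quad d_K(P,\V)\geq c\,(nH^{d-1})^{-2/d}.$$
\end{Theorem}

\pf All the terms $o(1)$ below are uniform in $H$ and in the test. Put
$$a=\frac{432H}{tn},\qquad m=\lceil na^{1-1/d}\rceil,\qquad r=\Big\lfloor\frac{\alpha n}{4m}\Big\rfloor.$$
For large $n$ we have $1/n\leq a<\eta$ and
\begin{equation}\label{param}
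n^{1/d}\leq m\leq C(nH^{d-1})^{1/d}\leq Cn^{2/3},\qquad4d\leq r\leq a^{1/d-1},\qquad mr\geq\alpha n/8.
\end{equation}
Let $P$ be given by (\ref{alt}) with independent random strips. By Lemma \ref{far}, it suffices to prove that the power, averaged over the strips, is at most $\gamma+\eta+o(1)$.

\smallskip\noindent$\bullet$ \emph{A coupling.} Give each index $j\leq n$ an independent label, equal to $0$ with probability $1-\alpha-t$ and to each of $1,\dots,2m$ with probability $(\alpha+t)/(2m)$. Draw $X_j$ from the normalization of $(1-\alpha)P_0-tU$ if its label is $0$, and from $U_{S_l}$ if its label is $l\geq1$. Given the strips, this is a sample from $P$. Write it as $\xi_0+\xi_1+\xi_2$, according as the label is $0$, lies in $\{1,\dots,m\}$, or exceeds $m$.

Independently mark each index with nonzero label with probability $t/(\alpha+t)$, and let $\zeta$ consist of a fresh point from $U$ for each marked index. In $\xi_0+\zeta$ each index then contributes, independently, a point from $P_0$ with probability $1-\alpha$, and nothing otherwise.

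\smallskip\noindent$\bullet$ \emph{Level sets of measure larger than $a$.} Let $\mathcal A_a=\{A\in\mathcal A:U(A)>a\}$ and $W_1=m^{-1}\sum_{l\leq m}U_{S_l}$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{large}
W_1(A)\geq\frac{U(A)}{8d}\quad\mbox{and}\quad\zeta(A)\leq3tnU(A)\leq\xi_1(A)\qquad\mbox{for all }A\in\mathcal A_a.
\end{equation}
Consider the functions $S\mapsto kU_S(A)\wedge1$, with $A\in\mathcal A$ and $k\in\{1,\dots,n\}$. If $\lambda$ is any probability on the strips and $\mu=\int U_S\,\lambda(dS)$, then $\int|U_S(A)-U_S(A')|\,\lambda(dS)\leq\mu(A\triangle A')$. So this class satisfies $\mathcal N(n^{-2})\leq ne^H\leq e^{2H}$. For $A\in\mathcal A_a$ choose $k=\lfloor U(A)^{1/d-1}\rfloor$. By Lemma \ref{geom}, the mean of the corresponding function is at least
$$\frac{kU(A)}{2d}\geq\frac{a^{1/d}}{4d}\geq\frac{na}{4dm}\geq\frac{432H}m.$$
Applying (\ref{ratio}) to $S_1,\dots,S_m$ gives $kW_1(A)\geq kU(A)/(8d)$, the first assertion.

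Given strips with this property, each index contributes to $\xi_1(A)$ with probability
\begin{equation}\label{gain}
\tfrac12(\alpha+t)W_1(A)\geq\frac{\alpha U(A)}{16d}\geq12\,tU(A),
\end{equation}
and to $\zeta(A)$ with probability $tU(A)$. Both numbers are at least $ta=432H/n$. Two applications of (\ref{ratio}) to the indicators of $\mathcal A$ finish the proof of (\ref{large}); in them, an index that contributes no point is sent to an extra point outside $\R^d$.

\smallskip\noindent$\bullet$ \emph{Comparison with the uncontaminated observations.} For $\Phi'\subset\Phi$ let
$$\pi(\Phi')=\Prob\big((\xi_0+\zeta)\phi<c_\phi\mbox{ for some }\phi\in\Phi'\big).$$
We show that
\begin{equation}\label{compare}
\Prob\big((\xi_0+\xi_1+\xi_2)\phi<c_\phi\mbox{ for some }\phi\in\Phi'\big)\leq\pi(\Phi')+o(1).
\end{equation}
Let $\tau_\phi=\inf\{y\geq0:U(\phi>y)\leq a\}$, and split $\phi$ into $\phi^\flat=\phi\wedge\tau_\phi$ and $\phi^\sharp=(\phi-\tau_\phi)_+$. Then $U(\phi^\sharp>0)\leq a$. The inequalities (\ref{large}) apply to $\{\phi>y\}$ for rational $y\in[0,\tau_\phi)$, and by right continuity for all such $y$. Integrating them in $y$ gives
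\begin{equation}\label{flat}
\zeta\phi^\flat\leq3tnU\phi^\flat\leq\xi_1\phi^\flat.
\end{equation}
Put $c'_\phi=c_\phi-\xi_0\phi-3tnU\phi^\flat$. When (\ref{flat}) holds, the event in (\ref{compare}) implies that $\xi_2\phi^\sharp<c'_\phi$ for some $\phi\in\Phi'$.

Now condition on the labels, the marks and $\xi_0$, which fixes the numbers $c'_\phi$. By Chernoff's bound and (\ref{param}), with probability $1-o(1)$ every label larger than $m$ occurs at least $r$ times and at most $2tn$ indices are marked. In that case $\xi_2$ contains $m$ independent $r$-clusters. Since $16dtn\leq\alpha n/8\leq mr$, Lemma \ref{replace} applies. After removing the conditioning we obtain
$$\Prob\big(\xi_2\phi^\sharp<c'_\phi\mbox{ for some }\phi\in\Phi'\big)\leq\Prob\big(\zeta\phi^\sharp<c'_\phi\mbox{ for some }\phi\in\Phi'\big)+o(1).$$
By (\ref{flat}) again, $\zeta\phi^\sharp<c'_\phi$ implies $(\xi_0+\zeta)\phi<c_\phi$. This proves (\ref{compare}).

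\smallskip\noindent$\bullet$ \emph{Use of the level.} Completing $\xi_0+\zeta$ to size $n$ with copies of a point $z$ produces a sample from $(1-\alpha)P_0+\alpha\delta_z\in\V$. Under (S2), a strict inequality $(\xi_0+\zeta)\phi<c_\phi$ persists after this completion once $|z|$ is large enough. Fatou's lemma along a sequence $|z|\to\infty$ gives $\pi(\Phi)\leq\gamma$, and (\ref{compare}) finishes the proof.

Under (S1), identify $\Phi$ with a class of sets and let $\Phi'=\{A\in\Phi:U(A)\leq\eta\}$. Choose $z$ from $U$, independently of everything else. If $\xi_0+\zeta$ violates an inequality of $\Phi'$, the first violated set in a fixed enumeration misses $z$ with probability at least $1-\eta$. Hence $(1-\eta)\pi(\Phi')\leq\gamma$. By (\ref{compare}), the class $\Phi'$ contributes at most $\gamma+\eta+o(1)$ to the average power.

It remains to consider the sets with $U(A)>\eta$. The set $\R^d$ has a constant count and cannot cause rejection. For any other $A$, take $z\notin A$. Under the corresponding null law the count of $A$ is binomial with mean $n(1-\alpha)P_0(A)$, so Chebyshev's inequality and the level force
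$$c_A\leq n(1-\alpha)P_0(A)+\sqrt n.$$
On the other hand, when the strips satisfy (\ref{large}), we get $P(A)\geq(1-\alpha)P_0(A)+11t\eta$ from (\ref{gain}). For large $n$, rejection by such a set therefore requires $P(A)-P_n(A)>3t\eta$. By (\ref{pollard}) with $\nu=1$ and $\theta=t\eta$, the probability that this happens for some $A$ is at most $4\exp(H-t^2\eta^2n/16)=o(1)$. \fin

\noindent\textbf{Proof of Theorem \ref{main}(a).} We first check that every test of level $\gamma$ has separation at least $cn^{-1/2}$. Choose an orthant $O$ with $P_0(O)=1/2$, and let $Q_u=uP_0(\cdot\,|O)+(1-u)P_0(\cdot\,|O^c)$. For $u_0=(1-\alpha)/2$ we have $Q_{u_0}\in\V$, while $D(Q_u)\geq L(u_0-u)$. If $u=u_0-cn^{-1/2}$ with $c$ small, the laws of the two samples are at total variation distance less than $1-2\gamma$. The power against $Q_u$ is then less than $1-\gamma$.

This suffices if $H>\sqrt n$, since then $\varepsilon(n,H)=n^{-1/2}$. Otherwise we also apply Theorem \ref{blind}, with $\eta=(1-2\gamma)/4$. \fin

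\begin{Remark}{\rm
The advantage of trimming does not come only from measuring the alternatives with $D$. If $Q\in R_\alpha(P)$, then $P+(1-\alpha)(P_0-Q)\in\V$, so $d_K(P,\V)\leq(1-\alpha)D(P)$. The trimmed test therefore also detects all alternatives whose ordinary Kolmogorov distance to the neighbourhood exceeds $2\delta_n$. By Theorem \ref{blind}, scans over a fixed VC class miss alternatives for which that distance is at least $cn^{-2/d}(\log n)^{-2(d-1)/d}$. This is polynomially larger than $n^{-1/2}$ when $d\geq5$.}
\end{Remark}

\section{Optimal scans through approximation from below}\label{upper}

In view of Lemma \ref{dual}, we look for a class of sets whose positive combinations approximate every $f_+$, $f\in\mathcal F_d$, from below. The coefficients must be positive because (\ref{ineq}) is one-sided. In this section we only need $P_0$ to have continuous marginals, and the constants do not depend on $P_0$.

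We begin with a bracketing estimate. Bounds of this kind for multivariate distribution functions are known, see \cite{Gao}. We include a short proof of a version that is uniform in the underlying probability. Write $\Lambda(k)=(1+\log k)^{2d+1}$.

\begin{Lemma}\label{brackets}
Let $\mu\in\mathcal P$ have continuous marginals and let $k\geq1$ be real. There is a family of at most $e^k$ bounded Borel functions such that every $f\in\mathcal F_d$ dominates a member $b$ with
$$\|f-b\|_{L_4(\mu)}\leq C\Lambda(k)/k.$$
For $d=1$ the factor $\Lambda(k)$ can be omitted. The constant depends only on $d$.
\end{Lemma}

\pf For bounded $k$ the function $b=-1$ suffices. Write $f=f_1-f_2$, where $f_1,f_2\in\mathcal F_d$ have nonnegative coefficients. For $d=1$ these are monotone functions into $[0,1]$. The $L_4(\mu)$ bracketing entropy of that class at radius $u$ is at most $C/u$, uniformly in $\mu$ (Theorem 2.7.5 in \cite{VW}), which gives the claim.

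In general, let $N=2^p$ with $p\geq1$, and cut each axis into $N^4$ intervals of equal marginal probability. Round the orthants of $f_1$ inwards, and those of $f_2$ outwards, to this grid. Each function changes by at most $1$ pointwise and by at most $d/N^4$ in $L_1(\mu)$, hence by at most $C/N$ in $L_4(\mu)$.

A rounded function has the form $x\mapsto\lambda\{z:z\geq z(x)\}$, where $z(x)\in\{1,\dots,N^4\}^d$ indexes the grid cell of $x$ and $\lambda$ is a measure of mass at most one. Put $q=(4p+1)^d$. Each set $\{z\geq z(x)\}$ has a fixed partition into at most $q$ products $B$ of dyadic intervals. So the integers $\lfloor N\lambda(B)\rfloor$ determine a lower and an upper bound for the rounded function, which differ by $q/N$. These integers add up to at most $Nq$, because every $z$ lies in $q$ such products, and there are fewer than $(2N^4)^d$ products. There are thus at most $(2N^4)^{dNq}$ possible arrays.

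Let $b$ be the lower bound for $f_1$ minus the upper bound for $f_2$. We have obtained at most $\exp(C2^pp^{d+1})$ functions, with error at most $Cp^d2^{-p}$. Take the largest $p$ for which this number of functions is at most $e^k$. \fin

Next we define nested partitions $\mathcal B_j$ of $\R^d$ into boxes, called cells, starting from $\mathcal B_0=\{\R^d\}$. Cut a cell of $\mathcal B_j$ orthogonally to the first axis into two boxes of equal $P_0$-probability, cut each of these in the same way orthogonally to the second axis, and so on. The resulting $2^d$ boxes are its children in $\mathcal B_{j+1}$. Thus $P_0(B)=2^{-jd}$ for $B\in\mathcal B_j$.

An orthant \emph{splits} a box in direction $i$ if its $i$-th side contains some, but not all, of the $i$-th side of the box. For $f=\sum_l\beta_lI_{O_l}\in\mathcal F_d$ and $s=1,2$, let $w_s(B)$ be the sum of $|\beta_l|$ over the orthants that split $B$ in at least $s$ directions.

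\begin{Lemma}\label{tree}
The weights $w_s(B)$ do not increase from a cell to its children, and
$$\sum_{B\in\mathcal B_j}P_0(B)\,w_s(B)\leq\binom ds2^{-sj},\qquad s=1,2.$$
\end{Lemma}

\pf An orthant that splits a box in direction $i$ also splits every larger box in that direction, which gives the first claim. After a cut orthogonal to axis $i$, it splits at most one of the two halves in direction $i$. By induction, it splits at most $2^{j(d-s)}$ cells of $\mathcal B_j$ in all of $s$ prescribed directions. Now sum over the choices of directions and over the orthants. \fin

The test that we construct has a deterministic guarantee: a sample that it accepts can be trimmed to fit the model.

\begin{Theorem}\label{construct}
Let $d\geq3$. There is a constant $C_d$ such that, for $n\geq3$ and $C_d\log n\leq H\leq\sqrt n$, some scan test of level $\gamma$ based on at most $e^H$ sets accepts only samples with $D(P_n)\leq C\varepsilon(n,H)$.
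\end{Theorem}

\pf Let $h=H/C_d\geq1$, where $C_d\geq1$ will be chosen below. Let $I$ and $J$ be the largest integers with $2^I\leq h$ and $2^{Jd}\leq n/H$, and put
$$k_j=1\vee h2^{-(J-j)/4}\quad(0\leq j\leq J),\qquad\omega=2^{-\lceil\log_2n\rceil}.$$
To every $f\in\mathcal F_d$, with a fixed representation, we attach a chain
$$0=g_{-1}\leq g_0\leq\dots\leq g_{I+J}\leq f_+,\qquad\Delta_i:=g_i-g_{i-1}.$$
We will repeatedly use that $\Delta_i\leq f_+-g_{i-1}$, and that $f_+-g\leq f-b$ whenever $b\leq f$ and $g\geq b_+$.

\smallskip\noindent$\bullet$ \emph{Global steps.} For $0\leq i\leq I$, take the minorant of $f$ from Lemma \ref{brackets} with $\mu=P_0$ and $k=2^i$, and round its values down to multiples of $2^{-i}$. Call the result $b_i$, and set $g_i=g_{i-1}\vee b_i$. Then
\begin{equation}\label{global}
\|\Delta_i\|_{L_4(P_0)}+\|f_+-g_i\|_{L_4(P_0)}\leq C\Lambda(2^i)2^{-i}.
\end{equation}
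Let $\mathcal A_i$ be the class of all nonempty sets $\{\Delta_i>y\}$, $y\geq0$, that arise as $f$ varies. There are at most $\exp(2^{i+1})$ choices for $b_0,\dots,b_i$, each giving at most $2^i$ sets. Hence $\#\mathcal A_i\leq\exp(2^{i+2})$.

\smallskip\noindent$\bullet$ \emph{Local steps.} Let $1\leq j\leq J$ and $B\in\mathcal B_j$. Let $\bar w_s=\bar w_s(B)$ be the smallest integer power of $2$ that is at least $w_s(B)\vee\omega$. On $B$, the indicator of an orthant is constant if it splits $B$ in no direction, and depends only on $x_i$ if it splits $B$ only in direction $i$. Consequently
\begin{equation}\label{local}
f(x)=\bar w_1\Big(z_B+2\sum_{i=1}^du_i(x_i)\Big)+\bar w_2\,u(x),\qquad x\in B,
\end{equation}
with $u_i\in\mathcal F_1$, $u\in\mathcal F_d$ and $z_B\in\mathbb Z$. Here $z_B$ is obtained by dividing the constant contribution by $\bar w_1$ and taking the integer part; the fractional part is absorbed in $2u_1$. In particular,
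\begin{equation}\label{zb}
|f(x)/\bar w_1-z_B|\leq2,\qquad x\in B.
\end{equation}
Replace $u$ and the $u_i$ in (\ref{local}) by their minorants from Lemma \ref{brackets}, with $k=k_j$, for $P_0(\cdot\,|B)$ and for its marginals respectively. Round the result down to multiples of $\omega$, call it $b_B$, and set $g_{I+j}=g_{I+j-1}\vee b_B$ on $B$.

Write $\|\cdot\|_B$ for the norm of $L_4(P_0(\cdot\,|B))$. We have $\|f-b_B\|_B\leq C(\bar w_1+\Lambda(h)\bar w_2)/k_j+\omega$, so Lemma \ref{tree} gives
\begin{equation}\label{ej}
e_j:=\sum_{B\in\mathcal B_j}P_0(B)\,\|f_+-g_{I+j}\|_B\leq C\,\frac{2^{-j}+\Lambda(h)4^{-j}}{k_j}+C\,\frac{\Lambda(h)}n.
\end{equation}
By (\ref{global}), this also holds for $j=0$. The logarithmic factor multiplies $4^{-j}$ rather than $2^{-j}$, and for this reason it will disappear from the final bound.

\smallskip\noindent$\bullet$ \emph{Counting the sets.} Let $\mathcal A_*$ be the class of all nonempty sets $B\cap\{\Delta_{I+j}>y\}$, with $1\leq j\leq J$, $B\in\mathcal B_j$ and $y\geq0$, that arise as $f$ varies. Fix $B$ and a point $x\in B$. The restriction of $\Delta_{I+j}$ to $B$ is determined by $b_0,\dots,b_I$ and by the functions $b_{B'}$ for the $j$ cells $B'\supseteq B$ of positive level. We count the possibilities.

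Along these cells, each of $\bar w_1,\bar w_2$ is a monotone sequence with values in a set of $\lceil\log_2n\rceil+1$ elements. This leaves at most $2^{J+\lceil\log_2n\rceil}\leq2n^2$ choices for each. There are at most $5n$ values of $\lfloor f(x)/\omega\rfloor$. Once these data are known, (\ref{zb}) leaves at most six values for each $z_{B'}$, and $6^J\leq n$. Since $\sum_{j=1}^Jk_j\leq J+7h$, the minorants can be chosen in at most $\exp(2h+(d+1)(J+7h))$ ways. Finally, there are at most $2n$ cells, and each increment has at most $1/\omega\leq2n$ nonempty level sets.

Altogether, $\mathcal A_*,\mathcal A_0,\dots,\mathcal A_I$ contain at most $\exp(C'(\log n+h))$ sets, where $C'\geq1$ depends only on $d$. With $C_d=2C'$, this is at most $e^H$.

\smallskip\noindent$\bullet$ \emph{The test.} Put $x_A=2^{i+2}+i+2+\log(1/\gamma)$ for $A\in\mathcal A_i$, and $x_A=H+\log(2/\gamma)$ for $A\in\mathcal A_*$. A set that occurs in several classes receives the smallest of its values. Then $\sum_Ae^{-x_A}\leq\gamma$. We accept when
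\begin{equation}\label{accept}
P_n(A)\geq(1-\alpha)P_0(A)-\sqrt{2x_AP_0(A)/n}\quad\mbox{for all these sets }A.
\end{equation}
Under the null hypothesis, $nP_n(A)$ is stochastically larger than a binomial variable with parameters $n$ and $(1-\alpha)P_0(A)$. By Chernoff's bound, the inequality for $A$ fails with probability at most $e^{-x_A}$. So the test has level $\gamma$.

\smallskip\noindent$\bullet$ \emph{Accepted samples.} Assume (\ref{accept}), so that $(P_0-LP_n)(A)\leq L\sqrt{2x_AP_0(A)/n}$ for all our sets. For any probability $\mu$ and any $\Delta\geq0$, Markov's inequality gives
$$\int_0^\infty\sqrt{\mu(\Delta>y)}\,dy\leq2\|\Delta\|_{L_4(\mu)}.$$
Integrating over level sets and using (\ref{global}), we find
$$\sum_{i=0}^I(P_0-LP_n)\Delta_i\leq\frac C{\sqrt n}\sum_{i\geq0}\Lambda(2^i)2^{-i/2}\leq\frac C{\sqrt n}.$$
If $B$ is a child of $B'$, then $\|\cdot\|_B\leq2^{d/4}\|\cdot\|_{B'}$. Since $H/n\leq2^{-Jd}$, for $1\leq j\leq J$ we get in the same way
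$$(P_0-LP_n)\Delta_{I+j}\leq C\sum_{B\in\mathcal B_j}\sqrt{\frac{HP_0(B)}n}\,\|\Delta_{I+j}\|_B\leq C\,2^{-(J-j)d/2}e_{j-1}.$$
The remainder $f_+-g_{I+J}$ is nonnegative, so it contributes at most its $P_0$-integral, which is at most $e_J$. Adding these bounds, and using (\ref{ej}) and $d\geq3$, we obtain
\begin{align*}
(P_0-LP_n)f_+&\leq\frac C{\sqrt n}+C\sum_{j=0}^J2^{-(J-j)d/2}e_j\\
&\leq\frac C{\sqrt n}+\frac{C2^{-J}}h\sum_{j=0}^J2^{-(J-j)/4}\big(1+\Lambda(h)2^{-j}\big)\\
&\leq\frac C{\sqrt n}+\frac{C2^{-J}}h\big(1+\Lambda(h)2^{-J/4}\big).
\end{align*}
Now $2^{-J}\leq2(H/n)^{1/d}\leq2n^{-1/(2d)}$. Hence $\Lambda(h)2^{-J/4}$ is bounded and $2^{-J}/h\leq C(nH^{d-1})^{-1/d}$. The estimate is uniform in $f\in\mathcal F_d$, and Lemma \ref{dual} gives $D(P_n)\leq C\varepsilon(n,H)$. \fin

\noindent\textbf{Proof of Theorem \ref{main}(b).} Replacing $H$ by $H\wedge\sqrt n$ does not change $\varepsilon(n,H)$, so for large $n$ we can use the test of Theorem \ref{construct}. Suppose that $D(P)>C\varepsilon(n,H)+\delta_n$. By Proposition \ref{rootn}(a), with probability at least $1-\gamma$ we have $D(P_n)>C\varepsilon(n,H)$, and the test rejects. Since $\delta_n\leq C\varepsilon(n,H)$, the proof is complete. \fin

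\end{document}
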